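# The minimal width of DBNs with binary hidden units and Gaussian visible units

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep belief networks (DBNs) over $m$ binary variables are universal approximators with about $m$ units per layer. For real-valued data, the known constructions spend one hidden unit on each mixture component, which can require a width exponential in $m$. We study the width needed to approximate all finite and infinite mixtures of unit-variance Gaussians with means in a ball of radius $\sqrt{Sm}$ in $\mathbb R^m$. It is linear in $m$, and the critical number of units per dimension is $\frac12\log_2S+1+o(1)$ as $S\to\infty$. Above the critical width, a DBN with two hidden layers achieves a total Kullback-Leibler divergence of $O(1/m)$, with a first layer drawn independently of the target. With fewer than $\log_2(\sqrt S+\sqrt{1+S})$ first-layer units per dimension, some mixture of only $m^4$ components is asymptotically singular to every DBN, whatever its depth. We also determine the error per dimension below the threshold, up to a shift in the width that vanishes for wide layers. Finally, if the visible units must have the same variance as the mixture components, the critical width rises to $(\frac14+o(1))\,m\log_2m$.

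## 1. Introduction

A deep belief network (DBN, Hinton et al., 2006) generates its visible variables from one layer of binary hidden units. Everything the upper layers compute has to pass through this layer, so its size limits the model at every depth. For binary data the limitation is mild: about $m$ units per layer suffice to approximate all distributions on $\{0,1\}^m$ (Sutskever & Hinton, 2008; Le Roux & Bengio, 2010; Montúfar & Ay, 2011).

For Gaussian visible units there is a geometric obstacle. A layer of $n$ hidden units offers $2^n$ mixture components, but their means are tied together as the vertices of a projected parallelotope (Wang et al., 2012). Krause et al. (2013) avoided the obstacle by letting a second hidden layer switch off all but $n$ vertices. The remaining ones can be placed freely. They combined this with the theorem of Li & Barron (2000) to treat infinite mixtures, in particular those of fixed-variance Gaussians with bounded means. Sieber & Gehringer (2022) obtained error rates from the same encoding, and Gu et al. (2022) gave further approximation results for Gaussian-binary models.

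With one unit per component, however, the width is exponential in the dimension in the worst case. Writing the coordinates of the means in binary is more economical, but still does not give linear width. A product grid of fixed spacing leaves a fixed error in every coordinate, and these errors add up.

We ask how wide the layer really has to be, and how much the parallelotope constraint costs. Consider all mixtures of unit-variance Gaussians with means of norm at most $\sqrt{Sm}$, and put

$$
\alpha^*(S)=\log_2\big(\sqrt S+\sqrt{1+S}\big),\qquad
\Psi_S(\alpha)=\log\cosh\big((\alpha^*(S)-\alpha)_+\log2\big). \tag{1}
$$

We show that with $\alpha m$ units in the first hidden layer, the worst-case Kullback-Leibler divergence (KL-divergence) per dimension lies asymptotically between $\Psi_S(\alpha)$ and $\Psi_S(\alpha-\epsilon)$. Here $\epsilon\to0$ as $\alpha\to\infty$, uniformly in $S$. Where the upper bound is zero, even the divergence summed over all dimensions tends to zero.

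The quantities in (1) come from information theory. The first is the common information (Wyner, 1975) of the input and output of a Gaussian channel, which is the rate needed to simulate that channel with an unconstrained codebook (Cuff, 2013). The second describes its relaxation by Sula & Gastpar (2019). Neither bound on DBNs follows from these works. The coding theorems use exponentially many independent codewords, whereas our first layer has $O(m^2)$ parameters. The converse theorems fix the codebook in advance, whereas a DBN may adapt its weights to the target.

Our main tool is a random parallelotope whose weighted vertices integrate functions almost as efficiently as independent random points. Sparse superposition codes (Barron & Joseph, 2010) also have codewords that are linear in a binary vector, but that vector is sparse and has superlinear length.

## 2. Background

This section fixes the notation and states the known results that we use. Logarithms are natural unless a base is given. We write $|\cdot|$ for the Euclidean norm, $\mathbb B(x,r)$ for the closed Euclidean ball, and $\varphi_t$ for the density of $\mathcal N(0,tI_m)$.

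### 2.1. Mixture distributions

For $S>0$, let $\mathrm{MIX}_m(S)$ be the family of densities

$$
f(v)=\int\varphi_1(v-\theta)\,d\mu(\theta),
$$

where $\mu$ is any probability measure on $\mathbb B(0,\sqrt{Sm})$. Any other common variance reduces to this case by scaling, so $S$ is the signal-to-noise ratio per coordinate. The family contains every distribution on this ball after smoothing with standard Gaussian noise.

### 2.2. Deep belief networks

A *first layer of width $n$* consists of an affine map $u(h)=Wh+b$ from $\{0,1\}^n$ to $\mathbb R^m$ and standard deviations $\sigma_1,\dots,\sigma_m>0$. We call the points $u(h)$ its *vertices*. The visible density of a DBN with this first layer is

$$
p(v)=\sum_{h\in\{0,1\}^n}\pi(h)\prod_{j=1}^m\mathcal N\big(v_j;u_j(h),\sigma_j^2\big), \tag{2}
$$

where $\pi$ is produced by the upper layers. A Gaussian-binary restricted Boltzmann machine (RBM) also has this form.

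**Theorem 1** (Le Roux & Bengio, 2008; Sutskever & Hinton, 2008). *Every distribution on $\{0,1\}^n$ is a limit of visible distributions of binary RBMs with at most $2^n+1$ hidden units. It is also a limit of visible distributions of binary DBNs with at most $n+1$ units in each layer.*

Let $\mathrm{DBN}_m(n)$ be the set of visible densities of DBNs whose first layer has width at most $n$. The weights, the depth and the sizes of the other layers are unrestricted. We study

$$
\mathrm{Err}_m(n,S)=\sup_{f\in\mathrm{MIX}_m(S)}\ \inf_{p\in\mathrm{DBN}_m(n)}\mathrm{KL}(f\|p).
$$

For any $\pi$ and any $\zeta\in(0,1)$, either part of Theorem 1 realizes a distribution $\pi'\ge(1-\zeta)\pi$. Replacing $\pi$ by $\pi'$ increases $\mathrm{KL}(f\|p)$ by at most $-\log(1-\zeta)$. We may therefore treat $\pi$ in (2) as arbitrary. The infimum is unchanged if we allow only two hidden layers. It is also unchanged if we instead restrict *all* hidden layers to at most $n+1$ units.

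### 2.3. Hypercontractivity and rounding

The lower bound uses the two-function form of Gaussian hypercontractivity. Its relation to common information is surveyed by Yu & Tan (2022).

**Theorem 2** (Nelson, 1973). *Let $(X_j,Y_j)$, $j=1,\dots,m$, be independent copies of a centered Gaussian pair with correlation $r\in(0,1)$. For nonnegative Borel functions $F,G$,*

$$
\mathbb E[F(X)G(Y)]\le\big(\mathbb EF(X)^{1+r}\;\mathbb EG(Y)^{1+r}\big)^{1/(1+r)}.
$$

The upper bound uses a rounding theorem from discrepancy theory.

**Theorem 3** (Spencer, 1985; Lovász et al., 1986). *There is an absolute constant $C_{\rm S}$ with the following property. If $k\le m$, $a_1,\dots,a_k\in[-1,1]^m$ and $x\in[-1,1]^k$, then some $x'\in\{-1,1\}^k$ satisfies $\|\sum_i(x_i-x_i')a_i\|_\infty\le C_{\rm S}\sqrt m$.*

We also use Hoeffding's inequality, the usual chi-square tail bounds, and concentration of Lipschitz functions on the sphere and in Gaussian space.

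## 3. Approximation properties

The argument proceeds as follows.

- Lemmas 4 and 5 prepare the central construction, Lemma 6, in which the weighted vertices of a random parallelotope imitate Lebesgue measure.
- Theorem 7 turns this construction into the upper bound. Corollary 8 extends it to components with dependent variables.
- Lemmas 9 and 10 lead to the lower bound, Theorem 11. Corollary 12 combines the two bounds.
- Theorem 13 treats visible units with the same variance as the mixture components.

Asymptotic notation refers to $m\to\infty$ with all other parameters fixed, unless stated otherwise.

### 3.1. Integration over the vertices of a parallelotope

Let $\gamma$ be the scalar standard normal density, and let $\gamma_q$ be the density of a standard normal pair with correlation $q$. The first lemma reweights a grid so that it can hardly detect small correlations.

**Lemma 4.** *For every $\epsilon\in(0,1)$ there are $L\ge1$, $\kappa_0\in(0,\frac12)$ and $C_1$ with the following property. For each $\kappa\in(0,\kappa_0]$ there is a Borel function $\omega:\mathbb R\to[0,e^\epsilon]$, vanishing outside $[-L,L]$, such that for all $t,t'\in\mathbb R$,*

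$$
\sum_{x\in t+\kappa\mathbb Z}\kappa\,\omega(x)\gamma(x)=1, \tag{3}
$$

*and the sum*

$$
J_q(t,t')=\sum_{x\in t+\kappa\mathbb Z}\ \sum_{x'\in t'+\kappa\mathbb Z}\kappa^2\omega(x)\omega(x')\gamma_q(x,x')
$$

*satisfies*

$$
J_q\le1+C_1q^{16}\quad\text{if }|q|\le\tfrac12,\qquad\qquad J_q\le30\quad\text{if }1-q^2\ge\kappa^2. \tag{4}
$$

*Proof.* On the coset $t+\kappa\mathbb Z$, put $\omega=1_{[-L,L]}+P_t1_{[-1,1]}$, where $P_t$ is a polynomial of degree at most 15. We require

$$
\sum_{x\in t+\kappa\mathbb Z}\kappa\,\omega(x)\gamma(x)x^i=\int x^i\gamma(x)\,dx,\qquad i=0,\dots,15. \tag{5}
$$

This is a linear system for the coefficients of $P_t$. As $\kappa\to0$, its matrix converges to the positive definite matrix $(\int_{-1}^1x^{i+j}\gamma)_{i,j}$, and its right-hand side converges to $(\int_{|x|>L}x^i\gamma)_i$. Both limits are uniform in $t$. Taking $L$ large and then $\kappa_0$ small gives a unique solution with $|P_t|\le\epsilon$ on $[-1,1]$. It depends only on the coset and is Borel in $t$. The case $i=0$ is (3).

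By Mehler's formula, the Taylor series in $q$ of $\gamma_q(x,x')/(\gamma(x)\gamma(x'))$ is $\sum_iq^i\mathrm{He}_i(x)\mathrm{He}_i(x')/i!$, where $\mathrm{He}_i$ are the Hermite polynomials. For $|x|,|x'|\le L$ and $|q|\le\frac12$, the remainder after degree 15 is at most $C_1q^{16}$, with $C_1$ depending only on $L$. By (5), the terms of degrees $1,\dots,15$ contribute nothing to $J_q$. This proves the first bound.

A unimodal density $\psi$ satisfies $\sum_{x\in t+\kappa\mathbb Z}\kappa\psi(x)\le1+\kappa\max\psi$. Apply this to the conditional density of $x'$ given $x$, and then to $\gamma$. For $1-q^2\ge\kappa^2$ we obtain

$$
J_q\le e^{2\epsilon}(1+\kappa)\big(1+\kappa/\sqrt{1-q^2}\big)\le4e^2<30.\qquad\square
$$

A vector of norm $\sqrt m$ may have a few very large coordinates. The next lemma shows that $\epsilon m$ binary units suffice to remove them. It is a discrete version of a phenomenon discovered by Kashin (1977).

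**Lemma 5.** *For every $\epsilon\in(0,1)$ there is $C_0$ such that, for every $m$, some affine map $K:\{0,1\}^{\lceil\epsilon m\rceil}\to\mathbb R^m$ satisfies*

$$
\min_\eta\|x-K(\eta)\|_\infty\le C_0\qquad\text{whenever }|x|\le\sqrt m.
$$

*Proof.* Let $k=\lceil\epsilon m\rceil$, $\beta=\epsilon/576$ and $\mathcal T=\{\xi:|\xi|=1,\ \|\xi\|_1\le\beta\sqrt m\}$. We first find $a_1,\dots,a_k\in\{-1,1\}^m$ with $\sum_i|a_i\cdot\xi|\ge k/4$ on $\mathcal T$. We may assume that $\mathcal T$ is nonempty.

Draw the $a_i$ independently and uniformly, and put $G=k^{-1/2}\sum_ia_i$. Split the coordinates of $G$ according to whether $|G_j|\le\beta^{-1/2}$. Since $\mathbb EG_j^4\le3$,

$$
\mathbb E\sup_{\xi\in\mathcal T}\xi\cdot G\le\sqrt{\beta m}+\sqrt{3\beta m}\le3\sqrt{\beta m}.
$$

Symmetrization and contraction (Ledoux & Talagrand, 1991) now give

$$
\mathbb E\sup_{\xi\in\mathcal T}\sum_i\big(\mathbb E|a_i\cdot\xi|-|a_i\cdot\xi|\big)\le2\sqrt k\cdot3\sqrt{\beta m}\le k/4.
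$$

By Khintchine's inequality $\mathbb E|a_i\cdot\xi|\ge\frac12$, so the required vectors exist.

Considering $\xi/|\xi|\in\mathcal T$ and $\xi/|\xi|\notin\mathcal T$ separately, we get, for all $\xi\in\mathbb R^m$,

$$
\sqrt m\,|\xi|\le\frac{4\sqrt m}k\sum_i|a_i\cdot\xi|+\frac{\|\xi\|_1}\beta .
$$

This inequality between support functions says that

$$
\mathbb B(0,\sqrt m)\subseteq\frac{4\sqrt m}k\sum_i[-1,1]\,a_i+[-1/\beta,1/\beta]^m .
$$

Put $K(\eta)=(4\sqrt m/k)\sum_i(2\eta_i-1)a_i$. Theorem 3 gives the claim with $C_0=(4C_{\rm S}+576)/\epsilon$. $\square$

We now build the parallelotope. A first group of units selects a coarse cell through sums of bits. Such sums are nearly Gaussian, as is exploited in constellation shaping (e.g., Abbe & Barron, 2011), and so they cover a ball efficiently. Binary digits then select a grid point within the cell. Many hidden states share the same sums, and a small random matrix spreads these states over the gaps in the grid. Almost no states are wasted in this way.

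The analysis is a second moment computation. As for the symmetric binary perceptron (Aubin et al., 2019), it succeeds because the pair correlation has no term linear in the overlap. Here Lemma 4 enforces that property.

**Lemma 6.** *For every $\epsilon\in(0,1)$ there is $T_0$ such that the following holds for $T\ge T_0$ and all large $m$. There is a random affine map $u:\{0,1\}^n\to\mathbb R^m$ with*

$$
n\log2\le m\big(\tfrac12\log T+12\epsilon\big),
$$

*and for each $\theta\in\mathbb B(0,\sqrt{Tm})$ there are random weights $w_\theta(h)\ge0$, such that $\Lambda_\theta(g)=\sum_hw_\theta(h)g(u(h))$ has two properties.*

*(i) $\mathbb E\Lambda_\theta(g)\le\int g$ for every Borel function $g\ge0$.*

*(ii) If, in addition, $g$ is supported in $\mathbb B(\theta,3\sqrt m)$, $\int g\le1$ and $g\le(2\pi e)^{-m/2}\exp(m^{2/3})$, then*

$$
\mathbb E\Big(\Lambda_\theta(g)-\int g\Big)^2=O(m^{-7}),
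$$

*uniformly in $\theta$ and $g$.*

*Proof.* **Step 1: constants.** Take $L,\kappa_0,C_1,C_0$ from Lemmas 4 and 5. We choose $B$, $\delta_0$, $a$ and $T_0$, in this order and depending only on $\epsilon$.

Choose an integer $B$ so large that $\tau=\epsilon/(C_0\sqrt B)$ is at least $204B^{-5/8}$ and the following holds. For $|x|\le B^{1/8}$, the integer $l$ nearest to $(B+x\sqrt B)/2$ lies in $\{0,\dots,B\}$ and satisfies

$$
\log\binom Bl\ge B\log2-\tfrac12\log\frac{\pi B}2-\frac{x^2}2-\epsilon. \tag{6}
$$

This is possible by the de Moivre-Laplace local limit theorem.

Choose $\delta_0$ so large that, for all $\delta\ge\delta_0$,

$$
\beta(\delta):=\frac{\log(\delta\sqrt B/2)+6\epsilon}{\log2}-B\ \ge\ \max\{B^2,\,8C_1,\,64\}, \tag{7}
$$

and every ball of radius $3\sqrt m$ contains at most $e^{\epsilon m}$ points of any translate of $\delta\mathbb Z^m$. The second requirement can be met because this number is at most

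$$
\#\big(\delta\mathbb Z^m\cap\mathbb B(0,6\sqrt m)\big)\le e^{\epsilon m/2}\Big(\sum_{i\in\mathbb Z}e^{-\epsilon\delta^2i^2/72}\Big)^m.
$$

Let $\mathrm H$ be the binary entropy function in nats. Choose $a$ so large that $\bar\kappa=2\delta_0/a$ satisfies

$$
\bar\kappa\le\kappa_0,\qquad2\big(\beta(2\delta_0)+1\big)\,\mathrm H(2\bar\kappa^2)\le\epsilon. \tag{8}
$$

Finally, put $\lambda=2\sqrt{T/B}$ and choose $T_0$ so that $T\ge T_0$ implies $\tau\sqrt T\ge3$, $\epsilon\lambda\ge2La$ and $\lambda\ge2\delta_0$.

Given $T\ge T_0$, take the integer $r\ge1$ for which $\delta=(1+4\epsilon)\lambda2^{-r}$ lies in $[\delta_0,2\delta_0)$. Put $k=\lceil\beta(\delta)m\rceil$ and $\rho=\epsilon\lambda/C_0=2\tau\sqrt T$.

**Step 2: the affine map.** The hidden state has four parts:

- a matrix $y\in\{0,1\}^{m\times B}$, with vector of row sums $l(y)$;
- a vector $z\in\{0,1\}^k$;
- a vector $\eta\in\{0,1\}^{\lceil\epsilon m\rceil}$;
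- $r$ binary digits per coordinate, which affinely encode an arbitrary $d\in\mathcal L:=\delta(\mathbb Z+\frac12)^m$ with $\|d\|_\infty\le(\frac12+2\epsilon)\lambda$.

Let $c(y,z)\in\mathbb R^{mB+k}$ have the entries $y_{ji}-l_j(y)/B$ and $z_i-\frac12$. Let $A$ be an $m\times(mB+k)$ matrix with independent $\mathcal N(0,4a^2/k)$ entries, and let $O$ be an independent Haar-distributed orthogonal matrix. Define

$$
u(h)=O\Big[\lambda\big(l(y)-\tfrac B2\mathbf 1\big)+\rho K(\eta)+d+A\,c(y,z)\Big]. \tag{9}
$$

This map is affine in $h$ and does not depend on $\theta$. Its width $n=mB+k+\lceil\epsilon m\rceil+mr$ satisfies

$$
n\log2\le m\Big(\log\frac{\delta\sqrt B}2+7\epsilon+\log\frac{(1+4\epsilon)\lambda}\delta\Big)+2\le m\big(\tfrac12\log T+11\epsilon\big)+2.
$$

**Step 3: the coarse cell.** Fix $\theta$. Put $\xi=O^{\mathsf T}\theta/\sqrt T$, and let $\bar\xi$ be obtained by clipping its coordinates to $[-B^{1/8},B^{1/8}]$. The vector $\xi$ is uniform on a sphere of radius at most $\sqrt m$. Hence $\mathbb E\xi_j^{12}\le11!!<102^2$, and

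$$
\mathbb E|\xi-\bar\xi|\le\Big(B^{-10/8}\sum_j\mathbb E\xi_j^{12}\Big)^{1/2}\le\tfrac12\tau\sqrt m.
$$

The function $|\xi-\bar\xi|$ is 1-Lipschitz in $\xi$. It therefore exceeds $\tau\sqrt m$ with exponentially small probability, uniformly in $\theta$. On that event we set all weights to zero, which is compatible with (i) and (ii). From now on we condition on an $O$ outside this event, and we rotate coordinates so that $O$ is the identity.

Let $l_j$ be the integer nearest to $(B+\bar\xi_j\sqrt B)/2$, and let

$$
Y=\{c(y,z):l(y)=l\}.
$$

Each element of $Y$ determines its pair $(y,z)$. From (6), $|\bar\xi|^2\le m$ and the definition of $k$, we obtain

$$
\#Y=2^k\prod_j\binom B{l_j}\ge\Big(\frac\delta{\sqrt{2\pi e}}\Big)^me^{5\epsilon m}. \tag{10}
$$

Every $x\in\mathbb B(\theta,3\sqrt m)$ satisfies $|x-\sqrt T\bar\xi|\le(3+\tau\sqrt T)\sqrt m\le\rho\sqrt m$. Also, $\|\sqrt T\bar\xi-\lambda(l-\frac B2\mathbf 1)\|_\infty\le\lambda/2$. Put $o_\eta=\lambda(l-\frac B2\mathbf 1)+\rho K(\eta)$. By Lemma 5, we can partition $\mathbb B(\theta,3\sqrt m)$ into Borel sets $\mathbb B_\eta$, independently of $A$, such that

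$$
\|x-o_\eta\|_\infty\le(\tfrac12+\epsilon)\lambda\qquad\text{for }x\in\mathbb B_\eta. \tag{11}
$$

**Step 4: the weights and their mean.** All $c\in Y$ have the same squared norm

$$
N=\frac k4+\sum_jl_j\Big(1-\frac{l_j}B\Big)\in\Big[\frac k4,\frac k2\Big].
$$

Thus $Ac\sim\mathcal N(0,s^2I)$, with $s^2=4a^2N/k\in[a^2,2a^2]$. Take $\omega$ from Lemma 4 for $\kappa=\delta/s\le\bar\kappa$. If $l(y)=l$ and $u(h)\in\mathbb B_\eta$, where $\eta$ is the corresponding part of $h$, define

$$
w_\theta(h)=\frac{\delta^m}{\#Y}\prod_{j=1}^m\omega\big((Ac)_j/s\big),\qquad c=c(y,z).
$$

Otherwise put $w_\theta(h)=0$. With fixed rules for breaking ties, the weights are jointly measurable in $(\theta,O,A)$.

Write $g_\eta=g1_{\mathbb B_\eta}$. Then $\Lambda_\theta(g)$ is the average over $c\in Y$ of

$$
F_c=\delta^m\prod_j\omega\big((Ac)_j/s\big)\sum_\eta\sum_{d\in\mathcal L}g_\eta(o_\eta+d+Ac).
$$

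Here we have extended the sum over $d$ to all of $\mathcal L$, which adds only zeros. Indeed, a nonzero term has $\|Ac\|_\infty\le Ls\le\epsilon\lambda$, and hence $\|d\|_\infty\le(\frac12+2\epsilon)\lambda$ by (11).

In each term of $\mathbb EF_c$, substitute $x=o_\eta+d+Ac$. By (3),

$$
\mathbb EF_c=\sum_\eta\int g_\eta(x)\prod_j\Big[\sum_{d_j}\kappa\,(\omega\gamma)\Big(\frac{x_j-o_{\eta,j}-d_j}s\Big)\Big]dx=\int_{\mathbb B(\theta,3\sqrt m)}g.
$$

This proves (i).

**Step 5: the variance.** Let $g$ be as in (ii). For $c,c'\in Y$, put $q=c\cdot c'/N$. The pairs $((Ac)_j,(Ac')_j)/s$ are independent over $j$ and have density $\gamma_q$ when $|q|<1$. The same substitution in both factors gives

$$
\mathbb E[F_cF_{c'}]\le\Big(\int g\Big)^2\Big(\sup_{t,t'}J_q(t,t')\Big)^m.
$$

For every pair we also have $\mathbb E[F_cF_{c'}]\le F_{\max}$, where $F_{\max}$ is a deterministic upper bound on all $F_c$. Now let $c,c'$ be independent and uniform in $Y$. By (4),

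$$
\operatorname{Var}\Lambda_\theta(g)\le\mathbb E\big[(1+C_1q^{16})^m-1\big]+30^m\,\mathbb P\big(|q|>\tfrac12\big)+F_{\max}\,\mathbb P(1-q^2<\kappa^2). \tag{12}
$$

The inner product $c\cdot c'$ is a sum of independent centered terms. There are $m$ terms of absolute value at most $B/4$, and $k$ terms of absolute value $\frac14$. Since $k\ge mB^2$ and $N\ge k/4$, Hoeffding's inequality gives

$$
\mathbb P(|q|\ge x)\le2e^{-kx^2/4}.
$$

As $k\ge8C_1m$, the first term of (12) is at most

$$
mC_1\,\mathbb E\big[q^{16}e^{kq^2/8}\big]=O(mk^{-8})=O(m^{-7}).
$$

As $k\ge64m$, the second term is at most $2(30e^{-4})^m$, which is exponentially small.

For the third term, fix $c$. If $1-q^2<\kappa^2$, then $c'$ is within distance $\kappa\sqrt k$ of $c$ or of $-c$. Within $Y$, squared Euclidean distance equals the Hamming distance of the underlying pairs $(y,z)$. Each of the two groups of such $c'$ therefore lies in a Hamming ball of radius $4\kappa^2k$, in a cube of dimension at most $2k$. By (8), each group has at most $\exp(2k\mathrm H(2\kappa^2))\le e^{\epsilon m}$ elements. Consequently

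$$
\mathbb P(1-q^2<\kappa^2)\le2e^{\epsilon m}/\#Y.
$$

In $F_c$, the product of the $\omega$'s is at most $e^{\epsilon m}$. There are at most $2e^{\epsilon m}$ values of $\eta$, and for each of them at most $e^{\epsilon m}$ values of $d$ contribute. We may thus take

$$
F_{\max}=2\Big(\frac\delta{\sqrt{2\pi e}}\Big)^m\exp\big(3\epsilon m+m^{2/3}\big).
$$

By (10), the third term of (12) is at most $4\exp(-\epsilon m+m^{2/3})$. This proves (ii). $\square$

### 3.2. Arbitrary mixtures at linear width

To generate $\mathcal N(\theta,I)$, we split its variance in half, as in the optimal construction for Gaussian common information (Xu et al., 2016). The upper layers supply one half by choosing a random vertex near $\theta$, and the visible units supply the other half. If the vertices are too sparse for this, we enlarge both variances.

**Theorem 7.** *For every $\epsilon\in(0,1]$ there is $\alpha_0$ such that, for all $\alpha\ge\alpha_0$ and all $S>0$,*

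$$
\mathrm{Err}_m(\alpha m,S)\le m\,\Psi_S(\alpha-\epsilon)+O(m^{2/3}).
$$

*If also $\alpha\ge\alpha^*(S)+\epsilon$, then*

$$
\mathrm{Err}_m(\alpha m,S)=O(1/m).
$$

*For each target, these bounds hold in expectation over a random first layer whose distribution does not depend on the target. They can be attained with two hidden layers, or with a deep network in which every hidden layer has at most $\alpha m$ units.*

*Proof.* Apply Lemma 6 with $\epsilon/20$ in place of $\epsilon$ and with $T=4^{\alpha-\epsilon}$. Choose $\alpha_0$ so that $T\ge T_0$. The resulting width satisfies $n+2\le\alpha m$ for large $m$. Put

$$
D=\max\{\tfrac14,\,S/T\},\qquad t=D+\tfrac14.
$$

Multiply $u$ by $\sqrt D$ and the weights by $D^{m/2}$. Lemma 6 then applies to every $\theta\in\mathbb B(0,\sqrt{Sm})$. In (ii), the radius becomes $3\sqrt{Dm}$ and the height bound becomes $(2\pi eD)^{-m/2}\exp(m^{2/3})$. Add one hidden unit with weight vector $-u(0)$, so that the origin is a vertex. Give all visible units variance $t$.

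For each $\theta$, the following density has the form (2):

$$
p_\theta(v)=\frac1{Z_\theta}\Big[\sum_hw_\theta(h)\,\varphi_t(u(h)-\theta)\,\varphi_t(v-u(h))+\frac1m\varphi_t(v)\Big],
$$

where $Z_\theta=\Lambda_\theta(\varphi_t(\cdot-\theta))+1/m$. By (i) and Jensen's inequality, $\mathbb E\log Z_\theta\le1/m$.

For $x=(\theta+v)/2$ we have the identity

$$
\varphi_t(u-\theta)\,\varphi_t(v-u)=\varphi_{2t}(v-\theta)\,\varphi_{t/2}(u-x).
$$

Let $g_v(u)$ equal $\varphi_D(u-x)$ on the shell $\big||u-x|^2/D-m\big|\le m^{2/3}$, and zero elsewhere. Then $\int g_v\ge1-2\exp(-m^{1/3}/8)$. Since $t\le2D$,

$$
\varphi_{t/2}(u-x)\ge e^{-\Delta}g_v(u),\qquad
\Delta=(m+m^{2/3})\Big(\frac Dt-\frac12\Big)-\frac m2\log\frac{2D}t\ge0.
$$

It follows that

$$
Z_\theta\,p_\theta(v)\ge e^{-\Delta}\varphi_{2t}(v-\theta)\,\Lambda_\theta(g_v)+\frac1m\varphi_t(v). \tag{13}
$$

If $|v-\theta|\le\frac32\sqrt m$, then $g_v$ satisfies the hypotheses of (ii), because its support lies within $(\frac32+\sqrt2)\sqrt{Dm}$ of $\theta$. Let $V\sim\mathcal N(\theta,I)$ be independent of the first layer. By Chebyshev's inequality, $\Lambda_\theta(g_V)\ge1-1/m$ outside an event of probability $O(m^{-5})$.

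Consider

$$
\Xi=\log\frac{\varphi_{2t}(V-\theta)}{Z_\theta\,p_\theta(V)}.
$$

Outside the exceptional event, the first summand in (13) gives $\Xi\le\Delta+O(1/m)$. The second summand always gives $\Xi\le\log m+|V|^2$, and this bound has $L^2$-norm $O(m)$. By the Cauchy-Schwarz inequality, $\mathbb E\Xi\le\Delta+O(1/m)$. Hence, uniformly in $\theta$,

$$
\begin{aligned}
\mathbb E\,\mathrm{KL}\big(\mathcal N(\theta,I)\,\|\,p_\theta\big)
&=\frac m2\Big(\log2t+\frac1{2t}-1\Big)+\mathbb E\log Z_\theta+\mathbb E\Xi\\
&\le m\log\frac t{\sqrt D}+m^{2/3}\Big(\frac Dt-\frac12\Big)+O(1/m).
\end{aligned} \tag{14}
$$

Now $t/\sqrt D=\cosh\log(2\sqrt D)$, and

$$
\log_2(2\sqrt D)=\big(\log_2(2\sqrt S)-\alpha+\epsilon\big)_+\le\big(\alpha^*(S)-\alpha+\epsilon\big)_+ .
$$

The first term in the last line of (14) is therefore at most $m\Psi_S(\alpha-\epsilon)$. If $\alpha\ge\alpha^*(S)+\epsilon$, then $D=\frac14$ and $t=\frac12$, and the first two terms both vanish.

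For a target $f$ with mixing measure $\mu$, take $p=\int p_\theta\,d\mu(\theta)$. All $p_\theta$ share one first layer, so $p$ has the form (2). By joint convexity of the KL-divergence, (14) also bounds $\mathbb E\,\mathrm{KL}(f\|p)$. Some realization of the first layer does at least as well as this expectation, and Section 2.2 supplies the upper layers. $\square$

Krause et al. (2013) note that their construction does not cover mixture components with dependent variables. For Gaussian components, the same conditionally independent visible units suffice, still at linear width.

**Corollary 8.** *Let $\epsilon$ and $\alpha_0$ be as in Theorem 7, and let $\alpha\ge\max\{\alpha_0,\alpha^*(S)+\epsilon\}$. Fix $S'<S$ and $C\ge1$. Let $f$ be any finite or infinite mixture of distributions $\mathcal N(x,\Sigma)$ with*

$$
I\preceq\Sigma\preceq CI,\qquad|x|^2+\operatorname{tr}(\Sigma-I)\le S'm.
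$$

*Then some $p\in\mathrm{DBN}_m(\alpha m)$ satisfies $\mathrm{KL}(f\|p)=O(1/m)$, uniformly in $f$.*

*Proof.* Each component is a mixture of $\mathcal N(\theta,I)$ over $\theta\sim\mathcal N(x,\Sigma-I)$. By Gaussian concentration, $|\theta|^2>Sm$ has exponentially small probability. For these $\theta$, use $p_\theta=\varphi_t$, at a cost of $O(m+|\theta|^2)$. Their total contribution is exponentially small by the Cauchy-Schwarz inequality. For the remaining $\theta$, use (14), and conclude by convexity. $\square$

### 3.3. A lower bound at every depth

We first consider a fixed list of arbitrary components and a random target mean. The proof rests on a functional form of the entropy inequality of Sula & Gastpar (2019), which here gives a bound holding with high probability.

**Lemma 9.** *Let $0<\alpha<\alpha^*(S)$ and $E<\Psi_S(\alpha)$. Let $g_1,\dots,g_N$, with $N\le2^{\alpha m}$, be nonnegative functions on $\mathbb R^m$ of integral at most one. Let $\pi(\cdot|\theta)$ be probability vectors depending measurably on $\theta$. If $\theta\sim\mathcal N(0,SI)$ and $V|\theta\sim\mathcal N(\theta,I)$, then*

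$$
\mathbb P\Big(\sum_h\pi(h|\theta)g_h(V)>e^{-mE}\varphi_1(V-\theta)\Big)\to0,
$$

*uniformly in the $g_h$ and in $\pi$.*

*Proof.* Put $X=\theta/\sqrt S$ and $Y=V/\sqrt{1+S}$, and let $P$ be their joint density. Their coordinate pairs are standard normal with correlation $\rho=\sqrt{S/(1+S)}$. Write $R=\alpha\log2$ and $R^*=\alpha^*(S)\log2=\operatorname{artanh}\rho$.

In these coordinates, the ratio $\sum_h\pi(h|\theta)g_h(V)/\varphi_1(V-\theta)$ equals $Q(X,Y)/P(X,Y)$ for a function of the form

$$
Q(x,y)=\sum_h\pi_h\,a_h(x)b_h(y),\qquad\sum_h\pi_h=1,\quad\int a_h\le1,\quad\int b_h\le1,
$$

with all factors nonnegative. Here $\pi_h=\mathbb E\pi(h|\theta)$.

Set $r=\tanh(R^*-R)$, $\nu=1/(1+r)$ and $\tau=(1-\rho)/(1-r)$. Apply Theorem 2 to Gaussian pairs with variances $\tau$ and correlation $r$, taking $F=(a_h/\varphi_\tau)^\nu$ and $G=(b_h/\varphi_\tau)^\nu$. It gives $\iint\mathcal K\,a_h^\nu b_h^\nu\le1$, where

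$$
\mathcal K(x,y)=(2\pi\tau)^{-m(1-\nu)}(1-r^2)^{-m/2}\exp\Big(-\frac{r|x-y|^2}{2\tau(1-r^2)}\Big).
$$

By subadditivity and concavity of the $\nu$th power,

$$
\iint\mathcal KQ^\nu\le\sum_h\pi_h^\nu\le e^{(1-\nu)Rm}.
$$

Apply Markov's inequality to $\mathcal KQ^\nu/P$ at $(X,Y)$. With probability at least $1-e^{-\sqrt m}$,

$$
\nu\log\frac QP\le(1-\nu)(Rm+\log P)-\log\mathcal K+\sqrt m. \tag{15}
$$

The right-hand side does not depend on $Q$. By the law of large numbers and $\mathbb E(X_j-Y_j)^2=2(1-\rho)$, we have in probability

$$
\frac{\log P}m\to-\log\big(2\pi e\sqrt{1-\rho^2}\big),\qquad
-\frac{\log\mathcal K}m\to(1-\nu)\log(2\pi e\tau)+\tfrac12\log(1-r^2).
$$

Since $(1-\nu)/\nu=r$, the right-hand side of (15) divided by $\nu m$ converges in probability to

$$
\begin{aligned}
r\Big(R+\log\frac\tau{\sqrt{1-\rho^2}}\Big)+\frac{1+r}2\log(1-r^2)
&=r\big(R-R^*+\operatorname{artanh}r\big)+\tfrac12\log(1-r^2)\\
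&=-\Psi_S(\alpha).\qquad\square
\end{aligned}
$$

A DBN can choose its first layer after seeing the target. We show next that this does not help against $m^4$ random means, even with unbounded weights.

Let $\Phi$ be the standard normal distribution function. Call two first layers of width $n$ *equivalent* if they give the same signs to all the numbers

$$
x-u_j(h)-\sigma_jz, \tag{16}
$$

where $j\le m$, $h\in\{0,1\}^n$, $x\in m^{-1}\mathbb Z\cap[-m,m]$ and $z\in\{0\}\cup\{\Phi^{-1}(i/m^3):0<i<m^3\}$. Narrower layers are included by padding $W$ with zero columns.

**Lemma 10.** *Let $n\le m\log_2m$ and $0<S'<S$. For each equivalence class $\mathcal C$, let $\psi_{\mathcal C}:\mathbb R^m\to[0,1]$ be measurable. Suppose that $\max_{\mathcal C}\mathbb E\psi_{\mathcal C}(\theta)\to0$ for $\theta\sim\mathcal N(0,S'I)$. Then there are $\theta_1,\dots,\theta_{m^4}\in\mathbb B(0,\sqrt{Sm})$ with*

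$$
\max_{\mathcal C}\ m^{-4}\sum_i\psi_{\mathcal C}(\theta_i)\to0.
$$

*Proof.* For fixed $j$, the expressions (16) are $M=O(2^nm^5)$ affine functions of the $n+2$ parameters of the $j$th visible unit. They have at most $(2M+1)^{n+2}$ sign patterns. The logarithm of the number of classes is therefore $O(m^3\log^2m)$.

Draw the $\theta_i$ independently from $\mathcal N(0,S'I)$. With probability tending to one, all of them lie in the ball. By Hoeffding's inequality, the average for a given class exceeds its expectation by $m^{-1/8}$ with probability at most $\exp(-2m^{15/4})$. A union bound over the classes completes the proof. $\square$

**Theorem 11.** *Let $S>0$, $0<\alpha<\alpha^*(S)$ and $0<E<\Psi_S(\alpha)$. For all large $m$ there is a mixture $f\in\mathrm{MIX}_m(S)$ of $m^4$ components such that, for every $p\in\mathrm{DBN}_m(\alpha m)$, some Borel set $U$ satisfies*

$$
\int_Uf\ge1-o(1),\qquad\int_Up\le e^{-mE}.
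$$

*The $o(1)$ is uniform in $p$. In particular, the total variation distance from $f$ to $\mathrm{DBN}_m(\alpha m)$ tends to one, and*

$$
\liminf_{m\to\infty}\frac{\mathrm{Err}_m(\alpha m,S)}m\ge\Psi_S(\alpha).
$$

*Proof.* Choose $S'<S$ and $E'$ with $E<E'<\Psi_{S'}(\alpha)$, and put $n=\lfloor\alpha m\rfloor$. Divide $[-m,m]^m$ into cubic cells of side $1/m$.

Fix a representative of each class $\mathcal C$, and let $P^{\mathcal C}_{h,j}$ be the conditional law of its $j$th visible unit given $h$. Define $g_h^{\mathcal C}$ to be zero outside $[-m,m]^m$, and on a cell $I_1\times\dots\times I_m$ to have the constant value

$$
e^{-4}m^m\prod_j\big(P^{\mathcal C}_{h,j}(I_j)+2m^{-3}\big).
$$

Its integral is at most $e^{-4}(1+4/m)^m\le1$. The conditional distribution functions of equivalent layers differ by at most $m^{-3}$ at each grid point. Thus any density (2) with first layer in $\mathcal C$ satisfies, on every cell $c$,

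$$
\int_cp\le e^4\int_c\sum_h\pi(h)g_h^{\mathcal C}. \tag{17}
$$

For $Z\sim\mathcal N(0,I)$, define

$$
\psi_{\mathcal C}(\theta)=\sup_\pi\ \mathbb P\Big(\sum_h\pi(h)g^{\mathcal C}_h(\theta+Z)>e^{-mE'}\varphi_1(Z)\Big).
$$

The probability is lower semicontinuous in $\pi$, so the supremum may be restricted to rational probability vectors. Hence $\psi_{\mathcal C}$ is measurable, and nearly optimal vectors can be selected measurably in $\theta$. Lemma 9, applied with $S'$, verifies the hypothesis of Lemma 10. Let $f$ be the uniform mixture of the resulting distributions $\mathcal N(\theta_i,I)$.

Now take any $p$, with class $\mathcal C$ and hidden distribution $\pi$. Put

$$
G_i=\Big\{v\in\mathbb B(\theta_i,2\sqrt m):\ \sum_h\pi(h)g_h^{\mathcal C}(v)\le e^{-mE'}\varphi_1(v-\theta_i)\Big\}.
$$

These sets lie in $[-m,m]^m$ for large $m$. Let $U_i$ be the union of the cells meeting $G_i$, and let $U=\bigcup_iU_i$. Then

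$$
\int_Uf\ge1-m^{-4}\sum_i\psi_{\mathcal C}(\theta_i)-\mathbb P(|Z|>2\sqrt m)=1-o(1).
$$

A cell has diameter $m^{-1/2}$. If it contains $v\in G_i$, then $\varphi_1(v-\theta_i)\le e^3\varphi_1(v'-\theta_i)$ for every $v'$ in the cell. The functions $g_h^{\mathcal C}$ are constant on cells, so (17) gives $\int_{U_i}p\le e^{7-mE'}$. Therefore $\int_Up\le m^4e^{7-mE'}\le e^{-mE}$ for large $m$.

The data processing inequality for the event $U$ yields $\mathrm{KL}(f\|p)\ge(1-o(1))mE-\log2$. Letting $E$ increase to $\Psi_S(\alpha)$ proves the last assertion. $\square$

Define the *critical width per dimension* by

$$
\alpha_c(S)=\inf\{\alpha>0:\mathrm{Err}_m(\alpha m,S)\to0\}.
$$

**Corollary 12.** *There is an absolute constant $C$ such that $\alpha^*(S)\le\alpha_c(S)\le\alpha^*(S)+C$ for all $S>0$. Moreover,*

$$
\alpha_c(S)=\tfrac12\log_2S+1+o(1)\qquad\text{as }S\to\infty.
$$

*The same statements hold if the error is measured in total variation.*

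*Proof.* Theorems 7 and 11 give $\alpha^*(S)\le\alpha_c(S)\le\max\{\alpha_0(\epsilon),\alpha^*(S)+\epsilon\}$ for every $\epsilon\in(0,1]$. Taking $\epsilon=1$ proves the first claim. The second follows from $\alpha^*(S)=\frac12\log_2S+1+O(1/S)$, since $\epsilon$ is arbitrary. For total variation, use Theorem 11 and Pinsker's inequality. $\square$

For large $S$, the critical width thus exceeds the Gaussian channel capacity $\frac12\log_2(1+S)$ by one hidden unit per dimension.

### 3.4. Visible units with the variance of the components

In Krause et al. (2013), the conditional distributions of the visible units belong to the same family as the mixture components. In our setting this means $\sigma_j=1$, whereas Theorem 7 uses $\sigma_j^2=\frac12$ above the threshold. This difference changes the order of the width.

**Theorem 13.** *Fix $S>0$ and $\epsilon\in(0,\frac14)$, and allow only first layers with $\sigma_1=\dots=\sigma_m=1$.*

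*(i) With width at most $(\frac14+\epsilon)m\log_2m$, the worst-case KL-divergence over $\mathrm{MIX}_m(S)$ tends to zero.*

*(ii) Some mixture of $m^4$ components in $\mathrm{MIX}_m(S)$ has total variation distance $1-o(1)$ from every such DBN of width at most $(\frac14-\epsilon)m\log_2m$.*

*Proof.* (i) Use $\lfloor(\frac14+\epsilon)\log_2m\rfloor$ bits per coordinate to encode an equally spaced grid with endpoints $\pm\log m$. Its spacing is $\delta=O(m^{-1/4-\epsilon}\log m)$. Rotate the product grid by a Haar-distributed orthogonal matrix.

A fixed $\theta\in\mathbb B(0,\sqrt{Sm})$ lies outside the rotated box with probability at most $2m\exp(-\log^2m/(2S))$. In that case use any vertex, at a cost of $O(m\log^2m)$.

Otherwise, round the rotated coordinates of $\theta$ independently and without bias to neighboring grid points. Let $\xi$ be the rounding error in one coordinate and $\xi'$ an independent copy. The likelihood ratio of the model to the target in this coordinate is $\ell(z)=\mathbb Ee^{\xi z-\xi^2/2}$, where $z$ is standard normal under the target. By Jensen's inequality, $\ell\ge e^{-\delta^2/2}$. For $\delta\le1$, the divergence in this coordinate is

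$$
\mathbb E[-\log\ell]\le\mathbb E\frac{(\ell-1)^2}\ell\le e^{\delta^2/2}\big(\mathbb Ee^{\xi\xi'}-1\big)\le2\delta^4.
$$

Since $m\delta^4\to0$, the expected total divergence tends to zero uniformly in $\theta$. Averaging over the mixing measure, as in Theorem 7, proves (i).

(ii) Put $\varrho=m^{1/4+\epsilon/2}$. Let $\psi_{\mathcal C}(\theta)$ indicate whether $\theta$ is within distance $\varrho+1$ of a vertex of a fixed representative of $\mathcal C$. For $\theta\sim\mathcal N(0,\frac S2I)$, a volume bound gives

$$
\mathbb E\psi_{\mathcal C}(\theta)\le m^{(1/4-\epsilon)m}\Big(\frac{2e(\varrho+1)^2}{Sm}\Big)^{m/2}\to0.
$$

Take the points $\theta_i$ from Lemma 10, and let $f$ be the corresponding uniform mixture.

By the signs (16) with $z=0$, a vertex in $(-m,m)^m$ is within distance $m^{-1/2}$ of the corresponding vertex of the representative. Hence, for any first layer, all but a fraction $o(1)$ of the $\theta_i$ are farther than $\varrho$ from every vertex.

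Let $U$ be the union of the balls $\{v:|v-\theta_i|^2\le m+\varrho^2/2\}$ over these indices. Since $\varrho^2/\sqrt m\to\infty$, we have $\int_Uf\to1$. On the other hand, for $|x|\ge\varrho$ and $Z\sim\mathcal N(0,I)$,

$$
\begin{aligned}
\mathbb P\big(|x+Z|^2\le m+\varrho^2/2\big)
&\le\mathbb P\big(|Z|^2\le m-\varrho^2/4\big)+\mathbb P\big(2x\cdot Z\le-|x|^2/4\big)\\
&\le e^{-m^{2\epsilon}/64}+e^{-\varrho^2/128}.
\end{aligned}
$$

Apply this with $x=u(h)-\theta_i$ and sum over the at most $m^4$ balls. It follows that $\int_Up\to0$, uniformly in $p$. $\square$

## 4. Conclusions

A number of binary units linear in the dimension is necessary and sufficient for a DBN layer to carry all Gaussian location mixtures of bounded signal-to-noise ratio, however many components they have. When that ratio is large, the critical width is $\frac12\log_2S+1+o(1)$ units per dimension. A shortfall of $x$ units per dimension then costs $\log\cosh(x\log2)+o(1)$ nats per dimension, and no additional depth can recover this loss.

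Lemma 9 holds for any list of $2^n$ components chosen independently of the target, and Theorem 7 matches it for wide layers. Among such lists, therefore, the parallelotope constraint costs asymptotically nothing. The variance of the visible units matters much more, since fixing it at the variance of the components makes the required width superlinear.

The results have two limitations. They concern width only: the upper layers supplied by Theorem 1 can be exponentially large or exponentially deep, and we make no claim about training. Also, for a fixed $S$ our bounds on $\alpha_c(S)$ differ by a bounded amount, which vanishes only as $S\to\infty$. The exact value at small signal-to-noise ratios remains open.
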